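# Horn's Problem for Principal Angles, with an Exact Flat Model for $p$-Planes in Dimension $n\ge 3p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the possible principal angles between consecutive members of a closed chain of three or more $p$-planes, in $\mathbb C^n$ for every $n$ and in $\mathbb R^n$ for $n\ne2p$. If $n\ge3p$, a list of angles in $[0,\pi/2]$ occurs exactly when it is the list of singular values of complex $p\times p$ matrices with sum zero. For triangles the bound $3p$ cannot be lowered. In the smaller dimensions covered, the answer is a convex polytope given by quantum Horn inequalities, and it is the same over both fields. For $n\ge3p$ we deduce a polynomial-time feasibility test and a characterization of all invariant distances between subspaces.

**Mathematics Subject Classifications (2020):** 15A42, 14M15, 53C35.

**Key words:** Grassmann manifold, principal angles, singular values, triangle inequality, Horn's problem, Maslov index, parabolic bundle.

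## 1. Introduction

Algorithms that operate on subspaces are usually analysed through principal angles. These angles determine a pair of subspaces up to isometry, so every invariant notion of distance or error is a function of them. Most estimates, however, involve at least three subspaces and depend on how the angles of the different pairs constrain one another.

Absil, Mahony and Sepulchre [1] expressed the Riemannian geometry of the Grassmann manifold by matrix formulas. By their geodesic formula, a tangent vector with singular values at most $\pi/2$ leads to a subspace whose principal angles with the initial one are those singular values. The tangent space is thus an exact model for two subspaces. The applications in [1] involve more than two: successive Newton iterates and their limit, or a cluster of subspaces and its mean. Curvature then enters, and one expects the flat model to hold only for small angles. This raises the following question.

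*Which vectors $\theta^1,\dots,\theta^m$ are the principal angles between consecutive members of a closed chain of $p$-planes $\mathcal Y_1,\dots,\mathcal Y_m,\mathcal Y_1$?*

Many necessary conditions are known. Neretin [16] proved an analogue of Lidskii's theorem. Qiu, Zhang and Li [18] showed that every symmetric gauge function of the angles is a distance. Zhang and Qiu [21] transferred the subadditive singular value inequalities of Fan, Lidskii, Thompson and Horn to principal angles.

Complete answers exist for neighbouring problems. Klyachko [11] and Knutson and Tao [12] solved Horn's problem on sums of Hermitian matrices. O'Shea and Sjamaar [17] deduced the answer for singular values, and Kapovich, Leeb and Millson [9, 10] treated polygons in symmetric spaces of noncompact type. Agnihotri and Woodward [2] and Belkale [3] settled the case of products of unitary matrices. Falbel and Wentworth [7] carried that result over to the Lagrangian Grassmannian, and Schaffhauser [19] studied other involutions of maximal rank. Most Grassmann manifolds are not of maximal rank.

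Here we answer the question in $\mathbb C^n$ for all $n$ and in $\mathbb R^n$ for $n\ne2p$. Theorem 4.1 states that, for $n\ge3p$, *the flat model is exact over the whole range $[0,\pi/2]$*: the possible angles are the possible singular values of complex $p\times p$ matrices satisfying
$$A_1+\dots+A_m=0. \tag{1}$$
Curvature imposes further constraints only when the ambient dimension is below $3p$, and Theorem 4.2 identifies them. In both theorems necessity follows quickly from the cited work. Our contribution is the existence of the subspaces.

The method is to dilate a small polygon until it can be dilated no further. At that point the polygon splits off a direct summand, as in the deformation arguments of [7]. Its second variation is a Maslov form, whose index can be read from the angles. A short count then shows that a real polygon cannot be stopped while an unused direction of $\mathbb R^n$ remains. Beyond the quoted results, Theorem 4.1 needs only linear algebra and calculus. Theorem 4.2 also uses parabolic bundles.

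Section 2 fixes notation and states the results that we quote. The dilation is studied in Section 3. The two theorems are proved in Section 4 and applied in Section 5. Two lemmas on parabolic bundles are proved in the appendices.

## 2. Principal Angles and Horn-Type Problems

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\mathrm{Grass}_{\mathbb F}(p,n)$ be the set of $p$-planes in $\mathbb F^n$. Passing to orthogonal complements preserves the nonzero principal angles, so we assume $n\ge2p$ throughout.

Given two $p$-planes $\mathcal Y,\mathcal Y'$, there are orthonormal vectors $y_1,\dots,y_p,w_1,\dots,w_p$ and unique numbers
$$\pi/2\ge\theta_1\ge\dots\ge\theta_p\ge0 \tag{2}$$
such that the $y_k$ span $\mathcal Y$ and the $y_k\cos\theta_k+w_k\sin\theta_k$ span $\mathcal Y'$. These numbers form the vector $\theta(\mathcal Y,\mathcal Y')$ of *principal angles*. Two pairs with the same angles differ by an isometry of $\mathbb F^n$.

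Put $J_k=w_ky_k^*-y_kw_k^*$. Let $S$ be the reflection equal to $I$ on $\mathcal Y$ and to $-I$ on $\mathcal Y^\perp$, and define $S'$ likewise. Then
$$SJ_k=-J_kS,\qquad SS'=\exp\Big(-2\sum_k\theta_kJ_k\Big). \tag{3}$$

Fix $m\ge3$. A *polygon* is a tuple $\mathcal Y=(\mathcal Y_1,\dots,\mathcal Y_m)$ of $p$-planes, indexed modulo $m$, with reflections $S_j$. Its *side angles* are
$$\Theta(\mathcal Y)=\big(\theta(\mathcal Y_j,\mathcal Y_{j+1})\big)_{j=1}^m\in\mathbb R^{mp}.$$
Let $\mathcal A$ be the set of $\theta=(\theta^1,\dots,\theta^m)$ in which each $\theta^j$ satisfies (2). We compare three sets.

- $T_{\mathbb F}(n)$ is the compact set of side angles of polygons in $\mathrm{Grass}_{\mathbb F}(p,n)$.
- $\mathcal C$ is the set of lists of decreasingly ordered singular values of complex $p\times p$ matrices satisfying (1).
- $P(n)$ is the set of $\theta\in\mathcal A$ for which there are unitary $n\times n$ matrices with $U_1\cdots U_m=I$, where $U_j$ has the eigenvalues $e^{\pm2i\theta^j_k}$ and $n-2p$ further eigenvalues $1$.

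If a unitary matrix has eigenvalues $e^{2\pi i\gamma_k}$, we call the $\gamma_k$ *exponents* of that matrix. Thus $U_j$ has exponents
$$\gamma^j=\pi^{-1}(\theta^j_1,\dots,\theta^j_p,0,\dots,0,-\theta^j_p,\dots,-\theta^j_1). \tag{4}$$

We use three known results.

**(K1)** [2, 3, 11] For each $j$, let $\gamma^j_1\ge\dots\ge\gamma^j_n\ge\gamma^j_1-1$ have sum zero. Unitary matrices with these exponents and product $I$ exist if and only if
$$\sum_{j=1}^m\sum_{k\in I_j}\gamma^j_k\le d\qquad\text{whenever }\langle I_1,\dots,I_m\rangle_d\ne0. \tag{5}$$
Here $d\ge0$, the sets $I_j\subset\{1,\dots,n\}$ have a common size $r$ with $0<r<n$, and the bracket is the degree $d$ Gromov–Witten invariant, with fixed marked points, of the corresponding Schubert classes of $\mathrm{Grass}_{\mathbb C}(r,n)$. The set $\{1,\dots,r\}$ labels the point class. Hermitian matrices with eigenvalues $\gamma^j$ and sum zero exist if and only if the inequalities with $d=0$ hold.

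**(K2)** [17] (see also [8]) Hermitian matrices with eigenvalues (4) and sum zero exist if and only if there are complex $(n-p)\times p$ matrices with singular values $\theta^j$ and sum zero.

**(K3)** [9, 10] The cone $\mathcal C$ is convex and polyhedral. It is unchanged if one uses complex $q\times p$ matrices with $q\ge p$, or real $q\times p$ matrices with $q>p$. This is the case $B_p$ of the theorem that such cones depend only on the Weyl group.

PROPOSITION 2.1 (Necessary conditions). *One has*
$$T_{\mathbb R}(n)\subset T_{\mathbb C}(n)\subset P(n)\subset\mathcal C\cap\mathcal A.$$
*The last two sets are convex polytopes that contain $0$ and have nonempty interior.*

*Proof.* The first inclusion is complexification. For the second, take $U_j=S_jS_{j+1}$ and use (3). By (K1)–(K3), the inequalities (5) with $d=0$ cut out $\mathcal C\cap\mathcal A$ in $\mathcal A$. This gives the third inclusion, and shows that $P(n)$ and $\mathcal C$ agree near $0$. Finally, complex diagonal matrices realize every list close to $(s,\dots,s)$ when $s_1>\dots>s_p>0$, because $m\ge3$ nearly equal lengths are the sides of a planar polygon. □

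## 3. Dilation of a Polygon

In this section $n\ge2p$ if $\mathbb F=\mathbb C$, and $n>2p$ if $\mathbb F=\mathbb R$. We write $T=T_{\mathbb F}(n)$.

### 3.1. SMALL POLYGONS

For a tuple $K=(K_1,\dots,K_m)$ of matrices in $\mathbb F^{(n-p)\times p}$, let $\sigma(K)$ list the singular values of the differences $K_j-K_{j+1}$. By (K3), the image of $\sigma$ is $\mathcal C$. The map $\sigma$ is smooth where its entries are positive and distinct.

Call $s\in\mathcal C\cap\mathcal A$ *generic* if its entries are linearly independent over $\mathbb Q$, hence positive and distinct, and $s$ is a regular value of $\sigma$. By Sard's theorem, generic points are dense in $\mathcal C\cap\mathcal A$ and in $P(n)$.

PROPOSITION 3.1. *If $s$ is generic, then $ts\in T$ for all small $t\ge0$.*

*Proof.* Choose $K^0$ with $\sigma(K^0)=s$. For $K$ near $K^0$, let $\mathcal Y_j(t,K)$ be the graph of $tK_j$. The sines of the angles of side $j$ are the singular values of
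$$t\,(I+t^2K_{j+1}K_{j+1}^*)^{-1/2}(K_j-K_{j+1})(I+t^2K_j^*K_j)^{-1/2}.$$
Hence $t^{-1}\Theta(\mathcal Y(t,K))$, defined for $t>0$, extends smoothly across $t=0$ with value $\sigma(K)$. Since $\sigma$ is a submersion at $K^0$, the implicit function theorem applies. □

Suppose now that $s$ is generic and $s\notin T$. Since $T$ is closed, there is a largest $t_*\in(0,1)$ such that $ts\in T$ for all $t\in[0,t_*]$. Put $\tau=t_*s$. We call a polygon with side angles $\tau$ *blocked*, and we fix such a polygon $\mathcal Y$ for the rest of the section. Its angles are distinct and lie in $(0,\pi/2)$, so $\Theta$ is smooth near $\mathcal Y$.

### 3.2. FIRST VARIATION

Let $J^j_k$ be the matrices in (3) for side $j$, and put $U_j=S_jS_{j+1}$.

PROPOSITION 3.2 (Splitting). *The image of $D\Theta(\mathcal Y)$ is the kernel of a linear form*
$$\ell(\theta)=\sum_{j,k}\varepsilon^j_k\theta^j_k,\qquad\varepsilon^j_k\in\{0,1,-1\},$$
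*and $\ell(\tau)=d\pi$ for an integer $d\ge1$. The matrix $J=\sum_k\varepsilon^j_kJ^j_k$ does not depend on $j$.*

*Proof.* Move each $\mathcal Y_j$ to $e^{hR_j}\mathcal Y_j$, where $R_j$ is skew-Hermitian over $\mathbb F$. Differentiating the simple singular value $\cos\theta^j_k$ at $h=0$ gives
$$\dot\theta^j_k=\tfrac12\operatorname{trace}\big((J^j_k)^*(R_{j+1}-R_j)\big). \tag{6}$$
Thus a vector $\zeta$ annihilates the image of $D\Theta$ if and only if $\Xi=\sum_k\zeta^j_kJ^j_k$ is independent of $j$. Some $\zeta\neq0$ does so, since otherwise $\tau$ would be interior to $T$.

For $c>0$, multiply $c^{-1}\Xi$ by the orthogonal projector onto $\ker(\Xi^2+c^2I)$. The result is
$$\sum_{k:\,|\zeta^j_k|=c}\operatorname{sign}(\zeta^j_k)J^j_k,$$
and it is again independent of $j$. The annihilator is therefore spanned by nonzero vectors $\varepsilon$ with entries $0,\pm1$.

Take such a vector, with its form $\ell$ and its matrix $J$. By (3), each $U_j$ preserves $V=\ker(J-iI)\subset\mathbb C^n$. Its eigenvalues there are $\exp(-2i\varepsilon^j_k\tau^j_k)$, for the $k$ with $\varepsilon^j_k\ne0$. Taking determinants of $U_1\cdots U_m=I$ on $V$ gives $\ell(\tau)=d\pi$ with $d\in\mathbb Z$. Genericity gives $d\ne0$, and we choose the sign of $\varepsilon$ so that $d\ge1$.

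If $\varepsilon',d'$ is another such pair, then $d'\ell(s)=d\ell'(s)$. Genericity gives $d'\varepsilon=d\varepsilon'$, so $\varepsilon=\varepsilon'$. □

The space $\mathbb C^n$ is the orthogonal sum of
$$V=\ker(J-iI),\qquad V'=\ker(J+iI),\qquad M=\ker J,$$
of dimensions $r$, $r$ and $n-2r$, with $r\ge1$. Each $S_j$ exchanges $V$ with $V'$ and preserves $M$. Hence each $\mathcal Y_j$ is the sum of an $r$-plane in the range of $J$ and a $(p-r)$-plane in its kernel. It follows that
$$\dim(\mathcal Y_1+\dots+\mathcal Y_m)\le2r+m(p-r)<mp. \tag{7}$$

Let $\alpha^j$ be the list of the $r$ nonzero numbers $-\varepsilon^j_k\tau^j_k/\pi$. Let $\mu^j$ consist of the numbers $\pm\tau^j_k/\pi$ with $\varepsilon^j_k=0$, together with $n-2p$ zeros. The exponents of $U_j$ on $V,V',M$ are $\alpha^j,-\alpha^j,\mu^j$. They all lie in $(-\frac12,\frac12)$, and no sum $\alpha^j_k+\alpha^j_l$ or $\alpha^j_k+\mu^j_l$ is zero.

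In sums over these lists we omit the index $j$. For instance, $\sum\{\alpha+\mu\}$ means $\sum_{j,k,l}\{\alpha^j_k+\mu^j_l\}$, where $\{x\}\in[0,1)$ is the fractional part of $x$. In this notation,
$$\sum\alpha=-d<0. \tag{8}$$

### 3.3. SECOND VARIATION

PROPOSITION 3.3. *Let $v_1,\dots,v_m$ be skew-Hermitian matrices over $\mathbb F$ with $v_jS_j=S_jv_j$ and $\sum_jv_j=0$. Then*
$$\sum_{j<k}\operatorname{trace}(J[v_j,v_k])\le0. \tag{9}$$

The $v_j$ describe a variation that moves every side rigidly to first order. The inequality says that such a variation cannot increase $\ell$ at second order.

*Proof.* Put $R_j=v_1+\dots+v_j$ and $\mathcal Y_j(h)=e^{hR_j}\mathcal Y_j$. Since $v_{j+1}$ preserves $\mathcal Y_{j+1}$, side $j$ is congruent to the pair $(\mathcal Y_j,g_j\mathcal Y_{j+1})$, where
$$g_j=e^{-hR_j}e^{h(R_j+v_{j+1})}e^{-hv_{j+1}}=I-\tfrac{h^2}2[R_j,v_{j+1}]+O(h^3).$$
So the initial velocity lies in $\ker D\Theta$, and (6) gives
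$$\ell(\Theta(\mathcal Y(h)))=\ell(\tau)+\tfrac{h^2}4\sum_{j<k}\operatorname{trace}(J[v_j,v_k])+O(h^3).$$

Because $\ell(s)>0$, the map $\Theta$ is transverse at $\mathcal Y$ to the line $\mathbb Rs$. The preimage of this line is locally a submanifold with tangent space $\ker D\Theta$. Choose a curve in it with the same initial velocity as $\mathcal Y(h)$. The function $\ell\circ\Theta$ is critical at $\mathcal Y$, so its second derivatives along the two curves agree.

If (9) failed, the side angles along the new curve would cover $ts$ for all $t$ in some interval $[t_*,t_*+\delta]$ with $\delta>0$. This contradicts the choice of $t_*$. □

### 3.4. AN INDEX FORMULA

The quadratic form below is the one underlying the Maslov index; see [14, 20]. We include a proof of the version that we need. Inner products are antilinear in the first argument.

LEMMA 3.4. *Let $c_1,\dots,c_m$ be antiunitary involutions of a complex inner product space $W$ of dimension $N$. Assume that no $c_jc_{j+1}$ has the eigenvalue $1$. Let $\nu(W)$ be the sum of the exponents of all the $c_jc_{j+1}$, taken in $(0,1)$. Then the form*
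$$Q(x)=\sum_{j<k}\operatorname{Im}\langle x_j,x_k\rangle\quad\text{on}\quad\Big\{x:\ c_jx_j=x_j,\ \sum_jx_j=0\Big\}$$
*has exactly $\nu(W)-N$ negative squares. In particular $\nu(W)\ge N$, with equality if $Q\ge0$.*

*Proof.* Identify $W$ with $\mathbb C^N$. After multiplying the coordinates by a generic phase, the fixed space of each $c_j$ is $(I+iH_j)\mathbb R^N$ with $H_j$ real symmetric. Then $c_jx=e^{2i\arctan H_j}\bar x$.

The fixed space of $c_jc_{j+1}$ is the complex span of the vectors fixed by both involutions. Our assumption therefore means that $D_j=H_j-H_{j+1}$ is invertible. Let $n_j$ be its number of negative eigenvalues.

The exponents of $c_jc_{j+1}$ add up to
$$n_j+\pi^{-1}\operatorname{trace}(\arctan H_j-\arctan H_{j+1}).$$
Indeed, taking determinants shows that the two quantities differ by an integer. This integer varies continuously on the connected set of pairs $(H_j,H_{j+1})$ for which $D_j$ is invertible with $n_j$ negative eigenvalues. It is zero for diagonal pairs, hence for all pairs. Summing over $j$ gives $\nu(W)=\sum n_j$.

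Write $x_j=(I+iH_j)y_j$ and $z_j=y_1+\dots+y_j$, with $z_0=0$. The constraint $\sum x_j=0$ becomes $z_m=0$ and $\sum D_jz_j=0$. Moreover,
$$Q=\sum_j(z_j+z_{j-1})^TH_j(z_j-z_{j-1})=\sum_jz_j^TD_jz_j.$$
On $(\mathbb R^N)^m$ the last form is nondegenerate, with $\sum n_j$ negative squares. The diagonal $\Delta$ is isotropic of dimension $N$, because $\sum D_j=0$. The constraints describe a complement of $\Delta$ in $\Delta^\perp$, on which there are $\sum n_j-N$ negative squares. □

### 3.5. CONSEQUENCES FOR A BLOCKED POLYGON

PROPOSITION 3.5. *A blocked polygon has the following properties.*

(a) $\sum\{\alpha+\mu\}=r(n-2r)$.

(b) *If $\mathbb F=\mathbb C$, then* $\sum_{k,l}\{\alpha_k+\alpha_l\}=r^2$.

(c) *If $\mathbb F=\mathbb R$, then* $\sum_{k<l}\{\alpha_k+\alpha_l\}=r(r-1)/2$ *and* $\sum\{2\alpha\}\ge r$.

(d) *If $\mathbb F=\mathbb R$, then* $\mathcal Y_1+\dots+\mathcal Y_m=\mathbb R^n$.

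*Proof.* For $\kappa=1,2$, consider
$$W_\kappa=\{x\in\mathbb C^{n\times n}:[J,x]=\kappa ix\},\qquad\langle x,x'\rangle=\operatorname{trace}(x^*x').$$
Since $S_j$ anticommutes with $J$, the map $c_j(x)=-S_jx^*S_j$ is an antiunitary involution of $W_\kappa$. One has $c_jc_{j+1}(x)=U_jxU_j^*$.

On $W_2=\operatorname{Hom}(V',V)$ this product has exponents $\alpha^j_k+\alpha^j_l$. On $W_1=\operatorname{Hom}(M,V)\oplus\operatorname{Hom}(V',M)$ it has exponents $\alpha^j_k+\mu^j_l$, each twice, because $\mu^j$ is symmetric about $0$. None of these is an integer. So Lemma 3.4 applies to every complex subspace $W\subset W_\kappa$ that is stable under all the $c_j$.

Let $x_j\in W$ satisfy $c_jx_j=x_j$ and $\sum x_j=0$, and put $v_j=x_j-x_j^*$. These matrices are skew-Hermitian, commute with the respective $S_j$, and have sum zero. They are real if the $x_j$ are skew-symmetric. Since $[J,x_jx_k]=2\kappa i\,x_jx_k$, we have $\operatorname{trace}(x_jx_k)=0$. Therefore
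$$\operatorname{trace}(J[v_j,v_k])=\kappa i\operatorname{trace}\big((x_j+x_j^*)(x_k-x_k^*)\big)=-2\kappa\operatorname{Im}\langle x_j,x_k\rangle.$$
Proposition 3.3 and Lemma 3.4 now give
$$\nu(W)=\dim W \tag{10}$$
whenever $\mathbb F=\mathbb C$, or $\mathbb F=\mathbb R$ and $W$ consists of skew-symmetric matrices.

For $\mathbb F=\mathbb C$, the choices $W=W_1$ and $W=W_2$ yield (a) and (b).

For $\mathbb F=\mathbb R$, we have $V'=\bar V$, and transposition commutes with the $c_j$. The skew-symmetric part of $W_1$ is spanned by the matrices $ab^T-ba^T$ with $a\in V$, $b\in M$. Its exponents are the $\alpha^j_k+\mu^j_l$, so (10) gives (a).

The space $W_2$ is spanned by the $ab^T$ with $a,b\in V$. On its skew-symmetric part, (10) is the equality in (c). On its symmetric part, Lemma 3.4 gives
$$\sum_{k\le l}\{\alpha_k+\alpha_l\}\ge r(r+1)/2.$$
Subtracting proves the inequality in (c).

Finally, suppose that a real vector $u\neq0$ is orthogonal to every $\mathcal Y_j$. Then $Ju=0$ and $S_ju=-u$. Applying (10) to $W=\{au^T-ua^T:a\in V\}\subset W_1$ gives $\sum\{\alpha\}=r$. But $\{2x\}-\{x\}=x$ for $|x|<\frac12$. By (c) and (8),
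$$0\le\sum\{2\alpha\}-\sum\{\alpha\}=\sum\alpha=-d<0.$$
This contradiction proves (d). □

## 4. The Set of Side Angles

THEOREM 4.1 (Flat model). *Let $m\ge3$, $n\ge3p$ and $\theta\in\mathcal A$. The following are equivalent.*

(i) *There is a polygon of $p$-planes in $\mathbb R^n$ with side angles $\theta$.*

(ii) *There is such a polygon in $\mathbb C^n$.*

(iii) *There are complex $p\times p$ matrices with singular values $\theta^1,\dots,\theta^m$ and sum zero.*

*For $m=3$, condition* (iii) *does not imply* (ii) *for any $n<3p$.*

In particular, when $n\ge3p$, all the side angles of a polygon can be multiplied by any common positive factor that keeps them at most $\pi/2$.

*Proof.* By Proposition 2.1, only (iii)$\Rightarrow$(i) remains. First let $n=mp$. Inequality (7) and Proposition 3.5(d) are then incompatible, so no real polygon is blocked. Thus $T_{\mathbb R}(mp)$ contains every generic point. Being closed, it contains $\mathcal C\cap\mathcal A$.

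Now let $n\ge3p$, and take a polygon in $\mathbb R^{mp}$ with side angles $\theta$. Each triple $(\mathcal Y_1,\mathcal Y_j,\mathcal Y_{j+1})$ spans at most $3p$ dimensions, so it has a congruent copy in $\mathbb R^n$. Place these copies successively for $j=2,\dots,m-1$. At each step an isometry of $\mathbb R^n$ matches the new copy of the pair $(\mathcal Y_1,\mathcal Y_j)$ with the one already placed. This produces the required polygon.

For the last assertion, take $A_j=\frac\pi2e^{2\pi ij/3}I$. The corresponding triangle would consist of three mutually orthogonal $p$-planes. □

THEOREM 4.2 (General ambient dimension). *Let $m\ge3$. Then $T_{\mathbb C}(n)=P(n)$ for $n\ge2p$, and $T_{\mathbb R}(n)=P(n)$ for $n>2p$. In these cases the side angles form the convex polytope of all $\theta\in\mathcal A$ whose exponents* (4) *satisfy* (5).

The restriction over $\mathbb R$ is needed. Three lines at pairwise angles $\pi/4$ exist in $\mathbb C^2$ but not in $\mathbb R^2$.

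*Proof.* It suffices to show that every generic $s\in P(n)$ lies in $T_{\mathbb F}(n)$. Suppose not, and take a blocked polygon with side angles $\tau=t_*s$. We claim that
$$\sum_{k,l}\{\alpha_k+\alpha_l\}=r^2. \tag{11}$$
Over $\mathbb C$ this is Proposition 3.5(b). Over $\mathbb R$, each $\mu^j$ contains $0$ because $n>2p$. By (8) and Proposition 3.5(a), Lemma B.1 applies and gives $\sum\{2\alpha\}\le r$. Together with Proposition 3.5(c), this proves (11).

Let $\beta^j=(-\alpha^j)\cup\mu^j$ be the exponents of $U_j$ on $V^\perp$. By (11) and Proposition 3.5(a),
$$\sum\{\alpha-\beta\}=r^2+r(n-2r)=r(n-r).$$
Lemma A.1 shows that $t\tau\notin P(n)$ for $t>1$ close to $1$. However, $P(n)$ is convex and contains $0$ and $s=\tau/t_*$, where $t_*<1$. This is a contradiction. □

The first effect of curvature can be written down explicitly.

PROPOSITION 4.3. *Let $m=3$, $p\ge2$ and $n=3p-1$. Over either field, the side angles are the points of $\mathcal C\cap\mathcal A$ that satisfy*
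$$\theta^1_p+\theta^2_p+\theta^3_p\le\pi. \tag{12}$$

*Proof.* Since $n<3p$, there are $y_j\in\mathcal Y_j$, not all zero, with $y_1+y_2+y_3=0$. If one of them vanishes, one of the three angles in (12) is zero and (12) holds. Otherwise they form a Euclidean triangle, possibly degenerate, whose angles bound those in (12) from above.

Conversely, the stated set is convex with nonempty interior. Suppose that one of its generic points $s$ leads to a blocked real polygon. By (7) and Proposition 3.5(d), $r=1$. All angles are below $\pi/2$, so the relation $\ell(\tau)=d\pi$ must read $\tau^1_a+\tau^2_b+\tau^3_c=\pi$ for some indices $a,b,c$.

The numbers $\alpha+\mu$ have sum $-(n-2)$, and exactly $3(n-2)-(a+b+c-3)$ of them are negative. Proposition 3.5(a) then gives $a+b+c=n+1=3p$. So $a=b=c=p$, and $s=\tau/t_*$ violates (12). □

## 5. Applications

### 5.1. DECIDING WHETHER ANGLES ARE CONSISTENT

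COROLLARY 5.1. *For $n\ge3p$, the set $T_{\mathbb F}(n)$ is the projection of a polyhedron with $O(mp^2)$ variables and inequalities. Membership can be decided in polynomial time when $\theta/\pi$ is rational.*

*Proof.* By (K2), membership in $\mathcal C$ is Horn's problem for $m$ Hermitian matrices of order $2p$. Introduce the spectra of the partial sums as unknowns. Each of the resulting $m-2$ three-term problems is equivalent to the existence of a hive [12], which is a system of $O(p^2)$ linear inequalities with coefficients $0,\pm1$ in $O(p^2)$ unknowns. Apply Theorem 4.1. □

For $n\ge3p$, sharp bounds on any linear function of unknown side angles are therefore values of linear programs. As an example, let $p=2$ and $n\ge6$. The description of $\mathcal C$ in [9] shows that three vectors $\theta,\varphi,\psi$ satisfying (2) are the side angles of a triangle exactly when
$$\theta_1\le\varphi_1+\psi_1,\qquad\theta_2\le\varphi_2+\psi_1,\qquad\theta_1\pm\theta_2\le\varphi_1\pm\varphi_2+\psi_1+\psi_2$$
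hold, with matching signs, for every permutation of the three vectors.

Canonical correlations are cosines of principal angles between subspaces of centred random variables. Theorem 4.1 thus also determines the possible pairwise canonical correlations of three random $p$-vectors, each with nonsingular covariance: their arccosines must form a point of $\mathcal C$, and nothing more is required.

The gluing in the proof of Theorem 4.1 applies to any graph built from an edge by repeatedly joining a new vertex to both ends of an existing edge. For $n\ge3p$, angles prescribed on some edges of such a graph are realizable if and only if they extend to all edges with every triangle in $\mathcal C\cap\mathcal A$. This is again a linear program. It is an analogue for subspaces of Laurent's completion theorem for correlation matrices [13].

### 5.2. INVARIANT DISTANCES

Several distances between subspaces are in use [1, 6, 18]. Every isometry-invariant one has the form $f(\theta(\mathcal X,\mathcal Y))$ for a function $f$ on the set (2). Theorem 4.1 with $m=3$ says which functions occur. Write $\mathrm{sv}(A)$ for the vector of singular values of $A$.

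COROLLARY 5.2. *Let $n\ge3p$, and let $f\ge0$ vanish exactly at $0$. Then $f(\theta(\cdot,\cdot))$ is a distance on $\mathrm{Grass}_{\mathbb F}(p,n)$ if and only if*
$$f(\mathrm{sv}(A+B))\le f(\mathrm{sv}(A))+f(\mathrm{sv}(B))$$
*for all complex $p\times p$ matrices such that $A$, $B$ and $A+B$ have spectral norm at most $\pi/2$.*

No convexity, monotonicity or continuity of $f$ is assumed.

### 5.3. PRODUCTS OF ROTATIONS

COROLLARY 5.3. *Let $n\ge3$ be odd, and fix $m\ge3$ conjugacy classes of $SO_n$. If there are unitary matrices with the corresponding spectra and product $I$, then there are such matrices in $SO_n$.*

*Proof.* With $p=(n-1)/2$, the classes have exponents of the form (4) for some $\theta\in P(n)$. Theorem 4.2 gives a real polygon with these side angles. Take $U_j=S_jS_{j+1}$. □

The additive counterpart of this statement is due to Belkale and Kumar [5].

## 6. Conclusion

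For $n\ge3p$, the principal angles around a closed chain of $p$-planes obey the same constraints as the singular values of complex matrices with sum zero, together with the bound $\pi/2$. In smaller dimensions, quantum Horn inequalities complete the description for all complex Grassmann manifolds and for all real ones with $n\ne2p$. We have not treated the real case $n=2p$, nor obtained a description of polynomial size for general $n<3p$.

## Appendix A. Parabolic Bundles and the Global Obstruction

Fix distinct points $z_1,\dots,z_m$ of the Riemann sphere. A *parabolic bundle* is a holomorphic vector bundle with an increasing filtration of the fibre at each $z_j$. The filtration is indexed by real numbers and jumps at points of $(-\frac12,\frac12)$. The jumps, counted with multiplicity, are the *weights*. Subbundles, quotients and duals inherit filtrations, and weights add in tensor products of fibres.

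The *parabolic degree* is the degree minus the sum of all weights. We call a bundle *semistable* if its parabolic degree is zero and no subbundle has positive parabolic degree. These conventions differ from the usual ones by the sign of the weights and by elementary transformations. Let $\operatorname{Par}(E,F)$ be the sheaf of homomorphisms that preserve the filtrations.

We use the following standard facts [2, 3, 15].

**(P1)** Lists $\gamma^1,\dots,\gamma^m$ in $(-\frac12,\frac12)$ are exponents of unitary matrices with product $I$ if and only if they are the weights of a semistable bundle. We then call the lists *admissible*.

**(P2)** Any two bundles with flags, having the same rank, degree and flag dimensions, lie in one algebraic family with smooth irreducible base. Semistability for given weights is a Zariski open condition. Consequently, the bundle in (P1) can be chosen to be a sum of line bundles whose degrees differ by at most one.

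**(P3)** If $E,F$ are semistable and $\operatorname{Par}(E,F)$ has a nonzero section, then they have a common Jordan–Hölder factor, and hence a common weight at every $z_j$.

Let $\Omega(E\otimes F)$ be the sheaf of $1$-forms with values in $E\otimes F$ that are holomorphic except for simple poles at the $z_j$, with residues of negative weight. It is the Serre dual of $\operatorname{Par}(E,F^\vee)$. If $E,F$ have weights $\alpha,\beta$, the Riemann–Roch theorem gives
$$\chi\,\Omega(E\otimes F)=\deg(E\otimes F)-\operatorname{rank}(E\otimes F)+\#\{(j,k,l):\alpha^j_k+\beta^j_l<0\}. \tag{13}$$
Suppose that $E,F$ are semistable and that no $\alpha^j_k+\beta^j_l$ vanishes. Then (P3) and (13) give
$$H^1(\Omega(E\otimes F))=0,\qquad\dim H^0(\Omega(E\otimes F))=\sum\{\alpha+\beta\}-\operatorname{rank}(E\otimes F). \tag{14}$$

The next proof is a transversality argument of the kind used in [4].

LEMMA A.1. *Let $\alpha^j$ and $\beta^j$ be two admissible families of lists, of lengths $r$ and $n-r$, with no common entry for any $j$. Assume that*
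$$\sum\alpha=-d<0,\qquad\sum\beta=d,\qquad\sum\{\alpha-\beta\}=r(n-r).$$
*Then the lists $t(\alpha^j\cup\beta^j)$ are not admissible for $t>1$ close to $1$.*

*Proof.* Take semistable bundles $E,F$ with weights $\alpha,\beta$. Their degrees are $-d$ and $d$. Applying (14) to $E\otimes F^\vee$ and using Serre duality gives $H^1(\operatorname{Par}(E,F))=0$.

The quotient $\operatorname{Hom}(E,F)/\operatorname{Par}(E,F)$ is supported at the $z_j$. There it is the normal space to the Schubert stratum of the fibre of $E$ in the fibre of $E\oplus F$. So $H^1(\operatorname{Hom}(E,F))=0$, and $H^0(\operatorname{Hom}(E,F))$ maps onto the sum of these normal spaces.

In any family through $E\oplus F$, the space of subbundles is therefore smooth over the base at $E$, and the Schubert conditions cut its fibre transversally. Hence every nearby member of the family has a subbundle of degree $-d$ in the same position as $E$ relative to the flags.

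Suppose that the dilated lists are admissible. By (P1) and (P2), we can choose the family so that one of these nearby members is semistable for the dilated weights. Its subbundle has parabolic degree $-d-t\sum\alpha=(t-1)d>0$, a contradiction. □

## Appendix B. The Symmetric Square

A real variation sees only the skew-symmetric part of $W_2$. The following lemma controls the symmetric part. Comparing symmetric and exterior squares is an idea from the additive theory of Belkale and Kumar [5].

LEMMA B.1. *Let $\alpha^j$ and $\mu^j$ be two admissible families of lists, of lengths $r$ and $N$. Assume that each $\mu^j$ is symmetric about $0$ and contains $0$, and that no $\alpha^j_k+\alpha^j_l$ or $\alpha^j_k+\mu^j_l$ vanishes. If $\sum\alpha<0$ and $\sum\{\alpha+\mu\}=rN$, then $\sum\{2\alpha\}\le r$.*

*Proof.* Take semistable bundles $E,F$ with weights $\alpha,\mu$. Then $\deg E<0$ and $\deg F=0$. By (P2) we may assume that $E$ is a sum of line bundles of nonpositive degree, so that all its subbundles have nonpositive degree. By (14),
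$$H^0(\Omega(E\otimes F))=0,\qquad H^1(\Omega(E\otimes E))=0. \tag{15}$$

For a subquotient $G$ of $E$, split $\Omega(G\otimes G)$ into $\Omega(\mathrm{Sym}^2G)$ and $\Omega(\Lambda^2G)$. Let $n_-(G)$ be the total number of negative weights of $G$, and put
$$\delta(G)=\chi\,\Omega(\mathrm{Sym}^2G)-\chi\,\Omega(\Lambda^2G)=2\deg G-\operatorname{rank}G+n_-(G).$$
This quantity is additive in exact sequences, and $\delta(E)=\sum\{2\alpha\}-r$. We must show that $\delta(E)\le0$.

*Step 1.* We claim that if $\Omega(\mathrm{Sym}^2G)$ has a section $\phi$ with $\det\phi\not\equiv0$, then
$$\delta(G)\le\chi\,\Omega(G\otimes F)+\deg G. \tag{16}$$
Let $G$ have rank $\rho$, degree $g$ and weights $a^j_k$. Let $h_j$ be the maximum, over permutations $\omega$, of the number of indices $k$ with $a^j_k+a^j_{\omega(k)}<0$. In a frame adapted to the filtration, $\phi_{kl}$ can have a pole at $z_j$ only if $a^j_k+a^j_l<0$. So $\det\phi$ has a pole of order at most $h_j$ there. As it is a nonzero meromorphic section of a line bundle of degree $2g-2\rho$,
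$$2g-2\rho+\sum_jh_j\ge0. \tag{17}$$

Now count the negative sums $a^j_k+\mu^j_l$. One zero entry from each $\mu^j$ contributes $n_-(G)$ in total. The other $N-1$ entries of $\mu^j$ form a symmetric list. If $a^j_k+a^j_{\omega(k)}<0$, then for each such entry $x$ at least one of $a^j_k+x$ and $a^j_{\omega(k)}-x$ is negative. Summing over $k$ and $x$ counts each negative sum at most twice, so these entries contribute at least $(N-1)h_j/2$ at $z_j$. By (13) and (17),
$$\chi\,\Omega(G\otimes F)\ge N(g-\rho)+n_-(G)+\frac{N-1}2\sum_jh_j\ge g-\rho+n_-(G).$$
The right-hand side is $\delta(G)-g$, which proves (16).

*Step 2.* Put $E_0=0$. If $\Omega(\mathrm{Sym}^2(E/E_k))$ has a nonzero section $\phi$, view $\phi$ as a symmetric matrix and let $E_{k+1}/E_k$ be the subbundle generically spanned by its columns. Then $\phi$ is a section of $\Omega(\mathrm{Sym}^2(E_{k+1}/E_k))$ with nonzero determinant. The ranks increase, so the process ends at a subbundle $E'$ with
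$$H^0(\Omega(\mathrm{Sym}^2(E/E')))=0.$$

Adding (16) over the successive quotients gives
$$\delta(E')\le\chi\,\Omega(E'\otimes F)+\deg E'\le0.$$
Here we used that $\deg E'\le0$, and that $\Omega(E'\otimes F)$ has no sections by (15).

Finally, $\Omega(\Lambda^2(E/E'))$ is a quotient of $\Omega(E\otimes E)$, so its $H^1$ vanishes by (15). Its Euler characteristic is therefore nonnegative, while that of $\Omega(\mathrm{Sym}^2(E/E'))$ is nonpositive. Thus $\delta(E/E')\le0$, and $\delta(E)\le0$ follows. □
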